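\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist{itemsep=2pt,topsep=4pt}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Maj}{\operatorname{Maj}}
\title{\bfseries A Cosine Law for the Optimal Cost of\\ Escaping Wrong Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $N$ majority-updated slots agree on a wrong value, a single pulse needs about $N\log2$ randomly addressed checks to correct them. We determine the cost when the reading network, private memory, update rules, and timing are all optimized. Updates are required only to be \emph{exclusive}: disjoint groups of dissenters must be able to remain disjoint. This class contains every mixture of majority votes, copying, and proportional apportionment. With $\kappa\sqrt N$ checks, the least possible failure probability converges to $\cos\kappa$ for $\kappa\le\pi/2$, and to zero for larger $\kappa$. The lower bound is a finite-population inequality for all such architectures. A matching protocol uses only majority-of-three votes and apportionment. Votes alone attain the same order $\sqrt N$. We also construct a fixed directed network on which ordinary asynchronous three-majority dynamics recovers from every initial state in polylogarithmic time, with $O(\sqrt N\log^9N)$ checks. By contrast, an initial pulse has linear cost on every architecture in the class. Timing and network design together therefore give a quadratic saving, and no greater saving is possible.
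\end{abstract}

\section{Introduction}
A reader that follows the majority cannot tell a verified correction from a stray error. Both look like dissent, and both tend to be overwritten. This is what makes a wrong consensus expensive to leave. It is less clear how much of the expense is inherent in following the majority, and how much comes from a particular choice of who reads whom.

Gupta~\cite{gupta} computed the cost for one such choice. A binary record is stored in $N$ slots. Ordinary updates read uniformly sampled slots, and a check writes the true value into a uniformly sampled slot. For the majority reader, a pulse of checks applied to a wrong fraction $x_0>1/2$ needs $N\log(2x_0)+O(\sqrt N)$ checks. That paper does not optimize over architectures, and it lists nonexchangeable networks and private memories among its open directions.

This paper keeps the random addressing of checks and optimizes the rest. The designer may choose any network, any amount of private memory, and any schedule. The one restriction, defined in Section~\ref{sec:model}, is that an update cannot promise the same register to two disjoint groups. Every majority vote has this property.

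Our main result is that, starting from a fully wrong consensus, the optimal budget for failure probability $\delta\in(0,1)$ is
\begin{equation}
 K^*_\delta=\sqrt N\,\arccos\delta+o(\sqrt N).
 \label{eq:headline}
\end{equation}
Two uses of a check produce this law. A check can add one correct slot to a small minority. It can also break a tie that the system has arranged in advance, which lets an existing correct slot take over. In the lower bound, the two effects appear as the off-diagonal entries of a rotation. The matching protocol obtains both effects from the same stream of checks.

We also determine how an initial correct minority changes the cost. With 4096 slots, seven eighths of them wrong, the pulse budget for 95\% recovery in~\cite{gupta} is 2456 checks. The optimum over architectures is exactly 7. Finally, the square-root saving survives, up to logarithms, when every slot runs the unmodified three-majority rule on a fixed network.

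\section{Related work and contribution boundary}
\label{sec:related}
The closest work is~\cite{gupta}, from which we take the verification contract and the recovery objective. Becker and Panagiotou~\cite{becker} give limit laws for uncontrolled consensus on the complete graph. Three-majority dynamics has also been analyzed on dense graphs and expanders~\cite{kang,shimizu}. A persistent bias toward one value is studied in~\cite{anagnostopoulos,cruciani}. These papers analyze specified dynamics. Our lower bound must hold for all rules, networks, and schedules in the class at once.

Targeted intervention is a different problem. Berger~\cite{berger} constructs graphs on which a bounded set of chosen vertices converts everyone under majority dynamics. Recent work optimizes the placement of interventions or correctors~\cite{como,itkin}. Our checks cannot be aimed at influential slots. Rules that favor rare values, such as minority dynamics~\cite{minority}, can spread the value of one source quickly. They lie outside our class.

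Several ingredients are classical. Treating majority dynamics as a monotone self-dual function is standard; see Mossel, Neeman, and Tamuz~\cite{mnt}. Our lower bound can be viewed as a multi-round relative of the Erd\H os--Ko--Rado theorem~\cite{ekr}, and its counting step is inspired by Katona's cycle method~\cite{katona}. Using a majority gate as AND or OR, and restoring a signal through redundant groups, both go back to von Neumann~\cite{vonneumann}. Apportionment is the systematic resampling used in particle filters~\cite{kitagawa}. The rotation and the scale $\sqrt N$ resemble quantum search~\cite{grover}, although every process here is classical. Our contributions are the bound for interleaved checks, the protocol attaining it, and the fixed-network construction. The proofs use none of the cited results.

\section{A verification model for general architectures}
\label{sec:model}
Let $V$ be a finite set of binary registers containing the slots $[N]=\{1,\ldots,N\}$. The other registers are private memory. The state is the set $S\subseteq V$ of registers holding the true value. Initially, $S$ is a uniformly random set of $j$ slots. Thus $j=0$ is a wrong consensus.

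A \emph{check} replaces $S$ by $S\cup\{X\}$, where $X$ is a fresh uniform element of $[N]$. An \emph{update} is a Markov kernel $Q$ on the subsets of $V$. We call it \emph{exclusive} if, for all pairwise disjoint $S_1,\ldots,S_m$, the laws $Q(S_1,\cdot),\ldots,Q(S_m,\cdot)$ have a coupling whose outputs are pairwise disjoint. The empty set may be repeated in such a family. Mixtures and compositions of exclusive updates are exclusive. We use two examples.

\paragraph{Votes.}
Replace a register by the majority of three registers, not necessarily distinct. Two disjoint sets cannot each supply two of the three arguments, so this update is exclusive. Copying is a special case. The same reasoning covers weighted majorities and every monotone self-dual Boolean function. The arguments may be sampled from any distribution. In particular, the majority reader and the family $g_a$ in~\cite{gupta} are exclusive on every network.

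\paragraph{Apportionment.}
Fix a nonempty set $B\subseteq V$ and $\nu$ target registers, called seats. Suppose a fraction $\varphi$ of $B$ holds the value $1$. Round $\nu\varphi$ randomly to an adjacent integer, preserving its mean. Write $1$ to that many uniformly chosen seats, and $0$ to the other seats. To verify exclusivity, represent the sets $S_i$ by disjoint intervals in $[0,\nu)$ of lengths $\nu|S_i\cap B|/|B|$. Place the seats in random order at $U,U+1,\ldots,U+\nu-1$, with $U$ uniform on $[0,1)$, and give each set the seats in its interval.

\medskip
Both operations treat the two values symmetrically, so they can be run without knowing which value is true.

A \emph{protocol} is a sequence of checks and exclusive updates. The sequence may be random, independently of the initial state, the check addresses, and the randomness inside the updates. This includes asynchronous dynamics with random targets. The system \emph{recovers} if all slots are correct from some time onward. The \emph{risk} is the probability that it does not. Write $R_N^*(K;j)$ for the infimum of the risk over all $V$ and all protocols with at most $K$ checks. The budget in~\eqref{eq:headline} is $K_\delta^*=\min\{K:R_N^*(K;0)\le\delta\}$.

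\subsection{The cost of a single pulse}
Once the checks have ended, runs started from disjoint states can be coupled to stay disjoint forever. At most one of them recovers. This already shows that architecture alone cannot improve the leading term in~\cite{gupta}.

\begin{proposition}[An initial pulse has linear cost]
\label{prop:pulse}
Let $j/N\to1-x_0$ with $x_0\in(1/2,1]$, and fix $\eta>0$. If a protocol makes all its checks before its first update and uses at most $(\log(2x_0)-\eta)N$ checks, then its risk is at least $1/2-o(1)$.
\end{proposition}
\begin{proof}
After the pulse, the wrong fraction has mean at least $e^\eta/2-o(1)$. Its variance is $O(1/N)$, since the events that different slots are missed are negatively correlated. Hence $|S|\le N/2$ with probability $1-o(1)$. Given such a size, $S$ is uniform, so two copies of it can be coupled to be disjoint. Its conditional recovery probability is therefore at most $1/2$.
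\end{proof}

\section{A finite-population risk certificate}
\label{sec:lower}
Interleaved checks are harder to control. Between checks, an architecture may spread one correct value over most of the slots. Initially disjoint runs then collide at the next check. The following lemma accounts for these collisions without any bound on the sizes of the sets.

\begin{lemma}[Disjoint rounds]
\label{lem:rounds}
Let $S_1,\ldots,S_m\subseteq V$ be pairwise disjoint. The pairs $(i,x)$ with $x\in[N]\setminus S_i$ can be divided into $N+m$ rounds so that, within each round, the sets $S_i\cup\{x\}$ are pairwise disjoint.
\end{lemma}
\begin{proof}
Put $o(x)=i$ if slot $x$ belongs to $S_i$, and $o(x)=0$ if it belongs to none of the sets. Relabel the slots so that $o$ is nondecreasing. Let $e_i$ and $f_i$ be the numbers of slots with $o(x)<i$ and $o(x)\le i$, respectively. Assign $(i,x)$ to round $t(i,x)$ modulo $N+m$, where
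\[
 t(i,x)=\begin{cases}x+i,&o(x)<i,\\ x+i+m,&o(x)>i.\end{cases}
\]
For fixed $i$, the numbers $t(i,x)-i$ run once through $[1,e_i]\cup[f_i+m+1,N+m]$. Thus $i$ appears at most once in a round, and it is absent from the rounds
\begin{equation}
 i+[e_i+1,\,f_i+m]\pmod{N+m}.
 \label{eq:idle}
\end{equation}

Now fix a slot $y$ and put $i=o(y)$. For $k\ne i$, the number $t(k,y)-y-i$ equals $k-i$ if $k>i$, and $k+m-i$ if $k<i$. These numbers are distinct and lie in $[1,m]$. Thus $y$ appears at most once in a round. If $i\ge1$, then $e_i<y\le f_i$, so every round using $y$ belongs to~\eqref{eq:idle}.

Within a round, therefore, the indices are distinct, the added slots are distinct, and no added slot belongs to a participating set.
\end{proof}

Define $c_0=a_0=1$ and
\begin{equation}
 c_{k+1}=c_k-\frac{a_k}{N},\qquad a_{k+1}=a_k+c_k.
 \label{eq:recursion}
\end{equation}
Equivalently, with $\mathrm i=\sqrt{-1}$,
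\begin{equation}
 c_k+\frac{\mathrm i\,a_k}{\sqrt N}=\left(1+\frac{\mathrm i}{\sqrt N}\right)^{k+1}.
 \label{eq:rotation}
\end{equation}
When $j=0$, we interpret $1/\lfloor N/j\rfloor$ as zero.

\begin{theorem}[Risk bound for every exclusive architecture]
\label{thm:lower}
If $c_0,\ldots,c_{K-1}\ge0$, then
\begin{equation}
 R_N^*(K;j)\ge c_K-\frac{a_K}{\lfloor N/j\rfloor}.
 \label{eq:lower}
\end{equation}
The hypothesis holds when $K+1\le(\pi/2)\sqrt N$, and in that range $R_N^*(K;0)\ge\cos((K+1)/\sqrt N)$. For every $K$,
\begin{equation}
 1-R_N^*(K;j)\le\frac{K+1}{\lfloor N/j\rfloor}+\frac{K(K+1)}{2N}.
 \label{eq:simple}
\end{equation}
\end{theorem}
\begin{proof}
Condition on the sequence of instructions. At a given position in this sequence, let $r(S)$ be the probability that, continuing from state $S$, every remaining check finds a wrong slot and recovery fails. Say that $r$ is \emph{$(c,a)$-bounded} if
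\begin{equation}
 \sum_{i=1}^m r(S_i)\ge cm-a
 \label{eq:invariant}
\end{equation}
for every $m\ge0$ and all pairwise disjoint $S_1,\ldots,S_m$. We propagate this property backward through the sequence.

After the last check, at most one of $m$ disjointly coupled runs recovers. Hence $r$ is $(1,1)$-bounded there.

Passing backward through an exclusive update preserves $(c,a)$. Indeed, apply~\eqref{eq:invariant} to the coupled disjoint outputs and take expectations.

Passing backward through a check replaces $r$ by
\[
 \widetilde r(S)=\frac1N\sum_{x\in[N]\setminus S}r(S\cup\{x\}).
\]
Suppose $r$ is $(c,a)$-bounded with $c\ge0$. Disjoint sets contain at most $N$ slots in total, so Lemma~\ref{lem:rounds} concerns at least $(m-1)N$ pairs. Apply~\eqref{eq:invariant} in each of its $N+m$ rounds and add:
\[
 \sum_{i=1}^m\widetilde r(S_i)
 \ge\frac{c(m-1)N-a(N+m)}{N}
 =\left(c-\frac aN\right)m-(a+c).
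\]
This is the recursion~\eqref{eq:recursion}. Under the hypothesis, $c_k$ decreases and $a_k$ increases for $k\le K$. The initial function $r$ is therefore $(c_K,a_K)$-bounded, even if fewer than $K$ checks are made.

If $j\ge1$, cut a random ordering of the slots into $m=\lfloor N/j\rfloor$ disjoint sets of size $j$, discarding any remainder. Each set has the initial distribution, so averaging~\eqref{eq:invariant} gives~\eqref{eq:lower}. If $j=0$, take all sets empty and let $m\to\infty$.

The right side of~\eqref{eq:rotation} has modulus at least one and argument at most $(k+1)/\sqrt N$. This gives the cosine bound. Finally,~\eqref{eq:simple} is trivial if $K(K+1)\ge2N$. Otherwise, induction gives $0<1-k(k+1)/(2N)\le c_k\le1$ and $0\le a_k\le k+1$ for $k\le K$, and~\eqref{eq:lower} applies.
\end{proof}

\begin{remark}[Feedback from checks does not help]
The proof concedes every run in which some check finds its slot already correct. Until that happens, the results of the checks are known in advance. The theorem therefore also covers schedulers that adapt to whether each check changed its slot.
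\end{remark}

\subsection{Why symmetry alone is not enough}
Consider the following update: choose a value by a fair coin and, if any slot holds it, write it everywhere. This rule is symmetric and preserves both consensuses. One check followed by this update recovers with probability $1/2$. It is not exclusive, since three different lone dissenters would each win the whole register with probability $1/2$. Some restriction on amplifying dissent is thus necessary for a lower bound that grows with $N$.

\section{The optimal verification law}
\label{sec:law}
We now show that Theorem~\ref{thm:lower} is asymptotically exact. The basic operation uses a check as a tie-breaker.

Let $A$ be a nonempty set of slots, called the accumulator. Fix $z\in A$ and a slot $b\notin A$. To \emph{try} $b$, perform these steps:
\begin{enumerate}
\item Make one check.
\item For each $x\in A\setminus\{z\}$ in turn, replace $z$ by $\Maj(z,x,b)$.
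\item Copy $z$ to all of $A$.
\end{enumerate}

\begin{lemma}[One check tries one slot]
\label{lem:try}
If $A$ is entirely correct before a try, it is entirely correct afterward. It is also entirely correct afterward if $b$ is correct and the check lands in $A$.
\end{lemma}
\begin{proof}
In the first case, $z$ and $x$ are correct in every vote. In the second, a vote is correct whenever $z$ or $x$ is correct, so the checked value reaches $z$ and stays there.
\end{proof}

Every protocol in this section ends by copying $z$ to all slots. It is therefore enough to make $A$ entirely correct once.

\begin{theorem}[Cosine law]
\label{thm:law}
Suppose $K/\sqrt N\to\kappa\in[0,\infty)$ and $j/\sqrt N\to\beta\in[0,\infty)$. Put $\kappa_\beta=\pi/2-\arctan\beta$. Then
\begin{equation}
 \lim_{N\to\infty}R_N^*(K;j)=
 \begin{cases}
 \cos\kappa-\beta\sin\kappa,&\kappa<\kappa_\beta,\\
 0,&\kappa\ge\kappa_\beta.
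 \end{cases}
 \label{eq:law}
\end{equation}
The limit is unchanged if only votes and apportionment are allowed, with no private memory. In particular,~\eqref{eq:headline} holds.
\end{theorem}
\begin{proof}
For $\kappa<\kappa_\beta$, equation~\eqref{eq:rotation} gives $c_K\to\cos\kappa$ and $a_K/\sqrt N\to\sin\kappa$. Theorem~\ref{thm:lower} supplies the lower bound. Since $R_N^*$ is at most one and nonincreasing in $K$, it remains to construct protocols for $0<\kappa<\kappa_\beta$.

\emph{Parameters.}
Fix a large integer $J$ and put $h=\kappa/J$. Define $p_0=1$, $q_0=\beta$, and
\[
 p_{i+1}=p_i-hq_i,\qquad q_{i+1}=q_i+hp_{i+1}.
\]
The matrix of this recursion differs by $O(h^2)$ from rotation through angle $h$. Uniformly for $i\le J$, therefore,
\begin{equation}
 p_i=\cos(ih)-\beta\sin(ih)+O(1/J).
 \label{eq:euler}
\end{equation}
Take $J$ large enough that all these numbers are positive. The ratios $\alpha_i=q_i/p_i$ satisfy $\alpha_0=\beta$ and, for $i<J$,
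\begin{equation}
 p_{i+1}=p_i(1-h\alpha_i),\qquad
 \alpha_{i+1}=\frac{\alpha_i}{1-h\alpha_i}+h,\qquad 0\le h\alpha_i<1.
 \label{eq:alpha}
\end{equation}
Keep $J$ fixed as $N\to\infty$. Put $\Delta=\lfloor K/J\rfloor$ and $s=\lfloor N^{1/3}\rfloor$. Reserve $\lceil N^{9/10}\rceil$ slots as a workspace, and let all other slots form $A$. A check lands in $A$ with probability $1-o(1)$.

The protocol has phases $0,\ldots,J-1$, each with $\Delta$ checks. We define deterministic sets $B_i$ and events $E_i$ with the following properties after $i$ phases:
\begin{enumerate}[label=(\alph*)]
\item $E_i$ has probability $p_i+o(1)$.
\item The probability that $E_i$ fails and $A$ is not entirely correct is $o(1)$.
\item Given $E_i$, the correct fraction $\varphi_i$ of $B_i$ satisfies $\sqrt N\varphi_i\to\alpha_i$ in probability.
\end{enumerate}
Initially, $B_0=[N]$ and $E_0$ is the sure event. If $\beta=0$, phase $0$ consists only of its $\Delta$ checks. They hit $(1-o(1))\Delta$ distinct slots with probability tending to one. The properties then hold with $B_1=[N]$ and $E_1=E_0$. In every other phase, $\alpha_i>0$.

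\emph{One phase.}
Put $\nu=\lfloor\sqrt N/\alpha_i\rfloor$. By~\eqref{eq:alpha}, $\Delta/\nu\to h\alpha_i<1$. Choose $\nu$ disjoint blocks of $s$ workspace slots, with one seat in each block. They fit because $\nu s=O(N^{5/6})$. Apportion $B_i$ to these seats, and copy each seat to its block. Then try the first $\Delta$ seats. Let $B_{i+1}$ be the union of the $\nu-\Delta$ untried blocks.

Condition on $E_i$. Since $\nu\varphi_i\to1$ in probability, apportionment makes exactly one seat correct with probability $1-o(1)$. Its position is uniform. If it is among the first $\Delta$ seats, Lemma~\ref{lem:try} makes $A$ correct with probability $1-o(1)$, and later phases keep it correct. Let $E_{i+1}\subseteq E_i$ be the event that apportionment makes exactly one seat correct and that this seat is untried. Its conditional probability is $1-h\alpha_i+o(1)$. This proves (a) and (b).

On $E_{i+1}$, the set $B_{i+1}$ contains one correct block and $\nu-\Delta-1$ initially wrong blocks. Let $Y$ count the slots in the wrong blocks that are hit during the phase. The addresses in this phase are independent of $E_{i+1}$, so
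\[
 \E[Y\mid E_{i+1}]=(1+o(1))(\nu-\Delta)s\,\frac{\Delta}{N}.
\]
This mean has order $s$ and tends to infinity. Given the correct seat, the hit indicators are negatively correlated, so the variance is at most the mean. Consequently, in probability,
\[
 \sqrt N\varphi_{i+1}=\sqrt N\,\frac{s+Y}{(\nu-\Delta)s}
 \longrightarrow\frac{\alpha_i}{1-h\alpha_i}+h=\alpha_{i+1}.
\]
This proves (c).

The final risk is at most $p_J+o(1)$. Letting $J\to\infty$ in~\eqref{eq:euler} proves~\eqref{eq:law}. Monotonicity in $K$ and strict monotonicity of the cosine on $[0,\pi/2]$ give~\eqref{eq:headline}.
\end{proof}

The two terms in the recursion for $\alpha_i$ have separate causes. Discarding unsuccessful blocks concentrates the surviving correct block. Meanwhile, the few checks that miss the accumulator add correct slots to the untried blocks. In the limit, $\alpha'=1+\alpha^2$, and $\kappa_\beta$ is the blow-up time of this equation.

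\subsection{Larger correct minorities}
When $j\gg\sqrt N$, adding correct slots is unimportant and tie-breaking suffices.

\begin{proposition}[Budget with a correct minority]
\label{prop:minority}
Let $j\ge1$ and suppose $K<\nu=\lceil N/j\rceil<N$. Then
\begin{equation}
 1-R_N^*(K;j)\ge\left(1-\frac\nu N\right)\frac{K+1}{\nu}.
 \label{eq:minority}
\end{equation}
If $\sqrt N\ll j\ll N$, the optimal budget for fixed risk $\delta\in(0,1)$ is $(1-\delta+o(1))N/j$.
\end{proposition}
\begin{proof}
Apportion $[N]$ to $\nu$ seats, and use the other slots as $A$. At least one seat is correct, since $\nu j/N\ge1$. Copy the first seat to $A$ and try the next $K$ seats. A uniformly chosen correct seat is among these $K+1$ with probability $(K+1)/\nu$. Its check, if it has one, lands in $A$ with probability $1-\nu/N$. This proves~\eqref{eq:minority}. Comparison with~\eqref{eq:simple} gives the asymptotic budget.
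\end{proof}

For $N=4096$ and $j=512$, equation~\eqref{eq:minority} gives recovery probability above $0.998$ with seven checks. Equation~\eqref{eq:simple} bounds it by $0.881$ with six. This is the exact budget quoted in the introduction.

\subsection{Majority votes alone}
Apportionment is used for the sharp constant. The order $\sqrt N$ does not need it.

\begin{proposition}[Birthday protocol]
\label{prop:birthday}
For $j=0$ and $K<N$, a protocol using only majority-of-three votes recovers with probability at least
\[
 \left(1-\frac KN\right)\left(1-e^{-K(K-1)/(2N)}\right).
\]
\end{proposition}
\begin{proof}
Fix distinct slots $b_1,\ldots,b_K$, use the others as $A$, and try $b_1,\ldots,b_K$ in order. The probability that no $b_l$ is hit before check $l$ is
\[
 \prod_{i=1}^K\left(1-\frac{K-i}{N}\right)\le e^{-K(K-1)/(2N)}.
\]
Otherwise, take the first $l$ for which $b_l$ is already correct. This index is determined before check $l$, which lands in $A$ with probability $1-K/N$. Apply Lemma~\ref{lem:try}.
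\end{proof}

Thus $(\sqrt{2\log(1/\delta)}+o(1))\sqrt N$ checks suffice with votes alone. For $1\ll K\ll\sqrt N$, the recovery probability is $(1+o(1))K^2/(2N)$, which is optimal by~\eqref{eq:simple}.

\section{Recovery on a fixed network}
\label{sec:fixed}
The preceding protocols prescribe an order of operations. We now remove that coordination. At each step, a uniformly random slot $x$ is selected. With probability $u$ it is checked. Otherwise it takes the majority of three independent samples from a fixed distribution $P(x,\cdot)$. A sweep is $N$ steps. When every row of $P$ is uniform, this is the constant-rate model of~\cite{gupta}, whose mean-field equation has a stable wrong equilibrium for all $u<1/9$.

\begin{theorem}[Near-optimal recovery without coordination]
\label{thm:fixed}
There are stochastic matrices $P_N$, with $O(\log^2N)$ nonzero entries per row, and rates $u_N=O(N^{-1/2}\log N)$ with the following property. From every initial state, with probability $1-o(1)$, all slots are correct after $O(\log^8N)$ sweeps, during which $O(\sqrt N\log^9N)$ checks are made.
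\end{theorem}
\begin{proof}[Proof outline]
Groups of about $\log^2N$ slots simulate reliable majority gates. A slot that mostly reads itself retains a check for some time. Banks of about $\sqrt N/\log N$ such slots therefore always contain a recent check. One bank and a tree of majority gates implement Lemma~\ref{lem:try} continuously, giving an output that is correct whenever either of two inputs is correct. A tree of these units carries one correct value from a further bank to a root, which then corrects that bank. Appendix~\ref{app:fixed} gives the full proof.
\end{proof}

Theorem~\ref{thm:lower} applies to every matrix $P$, so the number of checks is optimal up to the logarithmic factor. The same matrix works for either true value.

\section{Scope and open questions}
The results concern perfect checks with independent uniform addresses. The protocol is not told those addresses, and ordinary updates are not charged. Spontaneous errors are excluded, so the theorems do not cover readers that sometimes contradict unanimous reports.

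The sharp constant for votes alone is not determined here. The limiting optimal risk from a wrong consensus lies between $\cos\kappa$ and $e^{-\kappa^2/2}$ for $\kappa\le\pi/2$. The network in Theorem~\ref{thm:fixed} is directed, weighted, and designed for the purpose. We do not know whether an unweighted undirected network can match it, and we make no claim that typical networks do. Tolerance of faulty checks is a further open question.

\section{Conclusion}
An initial pulse needs linearly many checks on every exclusive architecture. When checks are interleaved with suitable updates, the optimal cost of leaving a wrong consensus falls to $\sqrt N\arccos\delta$ at leading order. No choice of network, memory, or schedule within the class improves this law. Its exponent is already attained by ordinary three-majority dynamics on a fixed network.

\appendix
\section{Proof of the fixed-network theorem}
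\label{app:fixed}
Let $N$ be large. Put $L=\lceil\log^2N\rceil$ and $T=4L^4$. Let $n=2^d$ be the largest power of two with $8n^2L\le N$, and set $u=1/n\le\sqrt{32L/N}$. Note that $d=O(\log N)=o(L)$.

Give each slot a rate-one Poisson clock. Each ring independently is a check with probability $u$ and carries a uniform mark $U\in[0,1]$. At an ordinary ring, the slot becomes wrong exactly when $U<g(y)$. Here $y$ is its current reading weight on wrong slots, and $g(y)=3y^2-2y^3$. The sequence of rings has the law of the discrete process in Section~\ref{sec:fixed}.

All time intervals below lie in $[0,T]$. Each asserted event fails with probability at most $N^{O(1)}e^{-cL}$ for some $c>0$, uniformly in the initial state. We may therefore impose these events on all components at once.

\subsection{Groups, majority gates, and filters}
A \emph{group} consists of $L$ slots with a common reading distribution. It is \emph{on} when at most 5\% of its slots are wrong. Reading a group means sampling it uniformly. Consider the list
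\begin{equation}
 0.37,\quad0.33,\quad0.28,\quad0.22,\quad0.15,\quad0.09,\quad0.05,\quad0.05.
 \label{eq:list}
\end{equation}
For consecutive entries $y,y'$, direct calculation gives $g(y)+0.02\le y'$.

For every group and every $t\in[5,T]$, at most $0.01L$ slots have no ring in $(t-5,t]$. Also, for each listed $y$, at most $(g(y)+0.01)L$ slots have their most recent mark below $g(y)$. To see this, use a time grid of mesh $10^{-4}$. Since $e^{-5}<0.007$, Hoeffding's inequality gives both bounds at grid times with $0.008$ in place of $0.01$. It also shows that at most $0.001L$ slots ring in any grid interval, which covers the intermediate times.

Consequently, if a group's reading weight on wrong slots is at most a listed value $y$ throughout $[t-5,t]$, then its wrong fraction at time $t$ is at most $g(y)+0.02$. We use three components.

A \emph{relay} is a group reading one group or one slot. If its source is on, or correct, throughout $[s,t]$, then the relay is on throughout $[s+5,t]$.

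A \emph{majority gate} is a group reading three groups with equal weights, followed by a chain of five relays. Two on inputs give a wrong weight at most $1.1/3<0.37$. By~\eqref{eq:list}, if two inputs are on throughout $[s,t]$, then the last relay is on throughout $[s+30,t]$.

A \emph{filter} is a chain of $L$ relays. We claim that if its input is on throughout $[s,t]$, then its last group is \emph{entirely} correct throughout $[s+7L,t]$.

It suffices to treat integer $s$ with delay $6L$. Let $x_0,\ldots,x_L$ be the wrong fractions of the input and the relays. Let $\tau$ be the first time at or after $s+5L$ when one of them exceeds $0.05$. On the group events above, $\tau>t$ whenever the input is on throughout $[s,t]$. Before $\tau$, the drift of $x_i$ is at most
\[
 g(x_{i-1})-x_i\le0.15x_{i-1}-x_i.
\]
Thus $Z=\sum_{i=1}^L2^{i-L}x_i\in[0,2]$ has drift at most $-0.7Z+2^{-L}$. Killing the process at $\tau$ can only reduce its expectation, so
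\[
 \E\bigl[Z(v)\mathbf 1_{\{v<\tau\}}\bigr]
 \le2e^{-0.7(v-s-5L)}+2^{1-L}\le4\cdot2^{-L}
 \qquad(v\ge s+6L).
\]
The last group has at most $LZ$ wrong slots. Before $\tau$, it acquires new wrong slots at rate at most $Lg(x_{L-1})\le0.3LZ$. The probability that it has a wrong slot at some time in $[s+6L,T]$ before $\tau$ is therefore $O(LT2^{-L})$. A union bound over $s$ proves the claim.

\subsection{Banks that retain checks}
Let $H\in\{L,L^3\}$ and $w=H^{-1/2}$. A \emph{bank with hold time $H$} consists of one filter, $n$ memory slots, and one relay reading each memory slot. A memory slot reads itself with weight $1-w$ and the filter's last group with weight $w$. The input of the bank is the input of its filter. Banks have two properties.
\begin{enumerate}[label=(B\arabic*)]
\item For every $t\in[2H,T]$, some memory slot is correct throughout $[t-H,t]$.
\item If the input is on throughout $[s,t]$, all memory slots are correct throughout $[s+2HL,t]$.
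\end{enumerate}

For (B1), a correct memory slot can become wrong only at an ordinary ring with $U<g(w)$. Such rings have rate at most $3/H$ and are independent of the checks. Put $i=\lfloor t/H\rfloor$. It suffices that some memory slot is checked during $[(i-2)H,(i-1)H]$ and has no such ring during $[(i-2)H,(i+1)H]$. These events are independent across slots, and each has probability at least
\[
 (1-e^{-uH})e^{-9}\ge cH/n.
\]
All $n$ fail with probability at most $e^{-cH}$. Take a union bound over $i$.

For (B2), the filter's last group is entirely correct from time $s+7L$. A correct memory slot then stays correct. A wrong one becomes correct at any ring with $U\ge g(1-w)=1-g(w)$. These rings have rate $g(w)\ge1/H$. Dividing time into intervals of length $HL/2$ shows that every interval of length $HL$ contains one, outside an event of the permitted probability. Since $7L\le HL$, this proves (B2).

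\subsection{Assembly and recovery}
A \emph{merge unit} has two input groups $G_1,G_2$. It contains a bank with hold time $L$ and input $G_2$. The bank's $n$ relays are the leaves of a complete binary tree. Each internal node is a majority gate reading its two children and $G_1$. The root is the unit's output.

If either input is on throughout $[s,t]$, then the output is on throughout $[s+3L^2,t]$. For $G_2$, property (B2) turns on every leaf, and both children of each gate then turn on that gate. The total delay is $2L^2+5+30d\le3L^2$. For $G_1$, fix $v\in[s+3L^2,t]$. By (B1), some memory slot is correct throughout $[v-L,v]$. Its relay, together with $G_1$, turns on each gate along the path to the root. This takes at most $5+30d\le L$ time, so the output is on at time $v$.

Now form a complete binary tree of $n-1$ merge units. Its leaves are the relays of a further bank with hold time $L^3$, whose memory slots we call \emph{seeds}. The input of this bank is the root of the tree. A merge unit has
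\[
 L^2+n(L+1)+6L(n-1)\le8nL
\]
slots, and the seed bank has fewer. The construction thus uses at most $8n^2L\le N$ slots. All remaining slots read the root. Each row of the resulting matrix has at most $3L$ nonzero entries.

For every $t\in[2L^3,T]$, property (B1) gives a seed that is correct throughout $[t-L^3,t]$. Its path to the root has delay at most $5+3L^2d\le L^3$. The root is therefore on throughout $[2L^3,T]$. By (B2), all seeds are correct throughout $[3L^4,T]$.

After the seeds are removed, the reading network is acyclic apart from the self-loops of memory slots. Each merge unit has depth at most $L+2+6d\le2L$, so the total depth is at most $2Ld+L+2\le L^2$. Once all of a slot's other sources stay correct, it becomes correct within time $L^2$ and stays correct. For memory slots this was shown in the proof of (B2). Any other slot needs only one ring, and every interval of length $L$ contains one outside an event of the permitted probability. Induction on depth shows that all slots are correct by time $3L^4+L^4=T$. That state is absorbing.

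The numbers of rings and checks up to time $T$ are Poisson, with means
\[
 NT=O(N\log^8N)\qquad\text{and}\qquad uNT=O(\sqrt N\log^9N).
\]
Each is at most twice its mean with probability $1-o(1)$. This proves Theorem~\ref{thm:fixed}.\qed

\end{document}
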